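\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\mat}[1]{\boldsymbol{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\iu}{\mathrm{i}}
\newcommand{\bigO}{\mathcal{O}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{A Short Proof of Norm Preservation\\
for Real and Complex Sketches of Tensor Products}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sketch whose rows are tensor products of $p$ random vectors is cheap to apply,
but its embedding dimension grows exponentially in $p$. Wacker, Ohana and Filippone
showed that complex weights reduce the leading factor from $3^p$ to $2^p$. Their
proof, like the earlier one for real weights, rests on Lata{\l}a's moment
inequality and on the sharp Khintchine inequality. We give a proof of about one page
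that imports neither. Leaving out one row bounds a moment of the error in terms of
itself, and the resulting binomial sum is dominated by a geometric series. The
argument treats real and complex weights together, has explicit constants, and
improves the second term of the bound.
\end{abstract}

\section{INTRODUCTION}

A random matrix $\mat{S}$ with $D$ rows preserves the norm of a vector $\mat{x}$,
with accuracy $\epsilon$ and failure probability $\delta$, if
\begin{equation}
\label{eqn:goal}
\Pr\left\{ \left| \|\mat{Sx}\|_2^2 - \|\mat{x}\|_2^2 \right|
\leq \epsilon \|\mat{x}\|_2^2 \right\} \geq 1-\delta .
\end{equation}
When $\mat{x}$ lives in a $p$-fold tensor product space, as the feature maps of the
polynomial kernel do, an unstructured $\mat{S}$ is too large to store. A common
remedy is to let each row be a tensor product of $p$ independent Gaussian or
Rademacher vectors \citep{Kar2012}.

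The main theorem of \citet[Thm.~3.2]{Wacker2023} gives a sufficient number of such
rows. For $\epsilon>0$ and $0<\delta<e^{-2}$, Eq.~\ref{eqn:goal} holds with
\begin{equation}
\label{eqn:source}
D = \bigO\left( \max\left\{ \kappa^p \log(1/\delta)\,\epsilon^{-2},\;
(\sqrt{\kappa}\,e/2)^p \log^p(1/\delta)\,\epsilon^{-1} \right\} \right),
\end{equation}
where $\kappa=3$ for real and $\kappa=2$ for complex weights ($\kappa=C_4^4$ in their
notation). The real case goes back to \citet{Ahle2019} and \citet{Ahle2020}.

The difficulty is that $\|\mat{Sx}\|_2^2$ is an average of heavy-tailed variables,
which for Gaussian weights and $p\geq 2$ have no finite exponential moment. The
works above deal with this by quoting the estimate of \citet{Latala1997} for sums of
independent variables. They must then bound the moments of a row at all real orders
and evaluate a supremum over those orders.

In this work we estimate the sum directly. Our contributions are as follows:
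1) In Section~\ref{sec:bounds}, we obtain Eq.~\ref{eqn:source} with explicit
constants and with the smaller base $\kappa-1$ in place of $\sqrt{\kappa}\,e/2$.
The proof uses only the even moments of a Gaussian, the mean value and binomial
theorems, and the inequalities of Jensen, Minkowski and Markov.
2) In Section~\ref{sec:general}, we derive by the same method the more general
version stated in \citet[Appendix~A.2]{Wacker2023}.
3) In Section~\ref{sec:ctr}, we recover their guarantee for Complex-to-Real (CtR)
sketches.

\section{PRELIMINARIES}

\paragraph{Notation}
We write $\|X\|_{L^t}=\E[|X|^t]^{1/t}$ for $t\geq1$, and $\iu$ for the imaginary unit.
A \emph{sign} is a uniform element of $\{1,-1\}$. The letters $g,g'$ denote
independent $\mathcal{N}(0,1)$ variables, and $\mathcal{CN}(0,1)$ is the law of
$(g+\iu g')/\sqrt2$.

\paragraph{Gaussian moments}
For an integer $k\geq1$, the absolute moment of order $2k$ of a standard Gaussian is
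\[
m_k=b_1b_2\cdots b_k,\qquad\text{where}\quad
b_k=2k-1\ \text{ (real case)},\qquad b_k=k\ \text{ (complex case)}.
\]
In both cases $\kappa=m_2$, and
\begin{equation}
\label{eqn:b}
b_k/k \ \text{ is nondecreasing in $k$ and at most } \kappa-1 .
\end{equation}

\subsection{The Sketch}

Let $\mat{w}_{i,\ell}\in\mathbb{C}^{d_i}$, for $1\leq i\leq p$ and $1\leq\ell\leq D$,
be independent vectors with i.i.d.\ entries. In the \emph{real case} the entries are
$\mathcal{N}(0,1)$ (Gaussian) or signs (Rademacher). In the \emph{complex case} they
are $\mathcal{CN}(0,1)$ (Gaussian) or uniform on $\{1,-1,\iu,-\iu\}$ (Rademacher).
Row $\ell$ of the sketch $\mat{S}$ is $(\otimes_{i=1}^p\mat{w}_{i,\ell})^\top/\sqrt D$.
We omit $\ell$ when only one row is involved.

The input $\mat{x}\in\mathbb{R}^{d_1\cdots d_p}$ is arbitrary and need not be a tensor
product. By homogeneity it is enough to study $\|\mat{x}\|_2=1$, and then
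\begin{equation}
\label{eqn:T}
\|\mat{Sx}\|_2^2-1=\frac{T}{D},\qquad
T:=\sum_{\ell=1}^D Z_\ell,\qquad
Z_\ell:=\left|(\otimes_{i=1}^p\mat{w}_{i,\ell})^\top\mat{x}\right|^2-1 .
\end{equation}
The $Z_\ell$ are real and i.i.d. They have mean zero because the entries of
$\otimes_{i=1}^p\mat{w}_{i,\ell}$ are orthonormal in $L^2$.

\section{ANALYSIS OF THE SKETCH}

We state the results here and explain how they fit together. Complete proofs are in
the appendix.

\subsection{Concentration Bounds for Real and Complex Sketches}
\label{sec:bounds}

The first lemma is known \citep[Lem.~3.1]{Wacker2023}. We need it only for even
moments, where it can be proved from scratch in a few lines.

\begin{lemma}[Moments of One Row]
\label{lem:row}
For $\mat{x}\in\mathbb{R}^{d_1\cdots d_p}$ and every integer $k\geq1$,
\[
\E\left|(\otimes_{i=1}^p\mat{w}_i)^\top\mat{x}\right|^{2k}\leq m_k^p\,\|\mat{x}\|_2^{2k}.
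\]
\end{lemma}
\begin{proof}
Appendix~\ref{app:row}.
\end{proof}

The second lemma takes the place of Lata{\l}a's inequality.

\begin{lemma}[Leave-One-Out Bound]
\label{lem:loo}
Let $t\geq2$ be real, let $Z_1,\dots,Z_D\in L^t$ be i.i.d.\ real variables with mean
zero, and let $N=\|Z_1+\dots+Z_D\|_{L^t}$. If $N>0$, then
\[
N^2\leq tD\;\E\left[Z_1^2\,(1+|Z_1|/N)^{t-2}\right].
\]
\end{lemma}
\begin{proof}
Appendix~\ref{app:loo}.
\end{proof}

For integer $t$, we expand the right-hand side by the binomial theorem and insert
Lem.~\ref{lem:row}. If $N>6b_t^p$, each term is at most half of the previous one, so
the sum is controlled by its first term, which involves only $\kappa^p$. Hence either
$N\leq6b_t^p$ or $N^2\leq4\kappa^ptD$. These two alternatives give the two terms of the
theorem.

\begin{theorem}[Norm Preservation]
\label{thm:main}
For $\mat{x}\in\mathbb{R}^{d_1\cdots d_p}$ and every integer $t\geq2$,
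\begin{equation}
\label{eqn:moment}
\left\|\,\|\mat{Sx}\|_2^2-\|\mat{x}\|_2^2\,\right\|_{L^t}
\leq\max\left\{2\sqrt{\kappa^pt/D},\;6b_t^p/D\right\}\|\mat{x}\|_2^2 .
\end{equation}
Consequently, for $\epsilon>0$ and $0<\delta<e^{-2}$, Eq.~\ref{eqn:goal} holds whenever
\begin{equation}
\label{eqn:D}
D\geq\max\left\{81\,\kappa^p\log(1/\delta)\,\epsilon^{-2},\;
27\,(\kappa-1)^p\log^p(1/\delta)\,\epsilon^{-1}\right\}.
\end{equation}
\end{theorem}
\begin{proof}
Appendix~\ref{app:main}.
\end{proof}

This implies Eq.~\ref{eqn:source}. The first terms agree, and the base of the second
term drops from $\sqrt3\,e/2\approx2.35$ to $2$ for real weights and from
$\sqrt2\,e/2\approx1.92$ to $1$ for complex weights.

\subsection{Concentration Bounds for All Failure Probabilities}
\label{sec:general}

\citet[Appendix~A.2]{Wacker2023} also state their theorem with a free parameter
$\gamma$, which trades one term against the other and lets $\delta$ range over $(0,1)$.
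This amounts to using a different moment in Markov's inequality.

\begin{theorem}[Norm Preservation, General Form]
\label{thm:general}
Let $\epsilon,\gamma>0$, $0<\delta<e^{-2p\gamma}$ and $\tau=\log(1/\delta)/(p\gamma)$.
Set $K=7/3$ in the real case and $K=3/2$ in the complex case. Then
Eq.~\ref{eqn:goal} holds for every $\mat{x}\in\mathbb{R}^{d_1\cdots d_p}$ whenever
\[
D\geq6\max\left\{\kappa^pe^{2p\gamma}\,\tau\,\epsilon^{-2},\;
(Ke^{\gamma})^p\,\tau^p\,\epsilon^{-1}\right\}.
\]
\end{theorem}
\begin{proof}
Appendix~\ref{app:general}.
\end{proof}

Their statement has an unspecified constant in place of $6$, and the larger number
$\sqrt\kappa\,e/2$ in place of $K$.

\subsection{Consequences for CtR-Sketches}
\label{sec:ctr}

The CtR-sketch $\mat{S}_{\rm CtR}$ is the real matrix with $2D$ rows obtained by stacking
${\rm Re}\,\mat{S}$ on ${\rm Im}\,\mat{S}$. For real $\mat{x}$ we have
$\|\mat{S}_{\rm CtR}\mat{x}\|_2=\|\mat{Sx}\|_2$, so both theorems apply to it. The moment
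bound in Eq.~\ref{eqn:moment} also gives \citet[Cor.~3.3]{Wacker2023}.

\begin{corollary}[Approximate Matrix Product]
\label{cor:amp}
Let $\mat{X},\mat{Y}$ be real matrices with $d_1\cdots d_p$ rows, and let
$\epsilon,\delta,D$ be as in Eq.~\ref{eqn:D}. With probability at least $1-\delta$,
\[
\|(\mat{S}_{\rm CtR}\mat{X})^\top(\mat{S}_{\rm CtR}\mat{Y})-\mat{X}^\top\mat{Y}\|_F
\leq\epsilon\,\|\mat{X}\|_F\|\mat{Y}\|_F .
\]
\end{corollary}
\begin{proof}
Appendix~\ref{app:amp}.
\end{proof}

\section{RELATED WORK}

The shortest earlier proof that we know is the one for real weights by
\citet[Thm.~2]{Ahle2019}, see also \citet{Ahle2020}. It tensorizes Khintchine's
inequality, applies \textbf{Lata{\l}a's inequality} \citep[Cor.~2]{Latala1997}, and
evaluates the resulting supremum in a separate corollary. \citet{Wacker2023} follow
this route with the constants of \citet{Haagerup1981}. They also need an interpolation
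between even moments for complex Rademacher weights, and a monotonicity property of
the resulting constants, which they read off a plot. Of these steps, our proof of
Thm.~\ref{thm:main} keeps only the row estimate at even orders.

\textbf{Other analyses} address different questions and do not give
Eq.~\ref{eqn:source}. \citet{Beretta2026} obtain subspace embeddings by a simple
truncation and a matrix Chernoff bound. For a single vector their dimension is
$2^{\bigO(p)}\epsilon^{-2}\log^{p+1}(1/(\epsilon\delta))$. \citet{Dai2026} treat sparse
weights, with constants whose dependence on $p$ is not specified. \citet{Sharma2026}
carry the factor $2^p$ over to the variance of TensorSketch.

The \textbf{individual devices} that we use are not new. In Lem.~\ref{lem:row}, the
induction is that of \citet[Lem.~2]{Ahle2019}, the splitting of a complex Rademacher
variable into two signs is taken from \citet{Wacker2023}, and the termwise comparison
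with a Gaussian is the classical proof of Khintchine's inequality. The convexity
argument in Appendix~\ref{app:general} goes back to \citet{Whittle1960} and
\citet{Eaton1970}. Cor.~\ref{cor:amp} follows from a moment bound in the standard way
\citep{Kane2014}.

Leaving out a summand is the basic step of \textbf{Stein's method}.
\citet{Chatterjee2007} derives moment inequalities by that method. Closest to
Lem.~\ref{lem:loo} is the short proof of Rosenthal's inequality by
\citet[Prop.~2.2]{Chen2021}. Rosenthal's inequality itself is too weak here, since it
multiplies the standard deviation by a factor of order $t/\log t$ \citep{Johnson1985}
where we need $\sqrt t$. We avoid this loss by keeping all intermediate moments, as
Lata{\l}a's bound does, and summing them geometrically, as in the usual proof of
Bernstein's inequality. Our contribution is the observation that this suffices for the
whole theorem.

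\section{CONCLUSION}

Norm preservation for Gaussian and Rademacher tensor product sketches follows from the
even moments of one row and a single leave-one-out step. The proof also shows where each
term of the embedding dimension comes from. The fourth Gaussian moment $m_2$ gives the
factor $3^p$ or $2^p$, and the ratio $b_t=m_t/m_{t-1}$ at $t\approx\log(1/\delta)$ gives
the factor $\log^p(1/\delta)$. Complex weights reduce both.

\begin{thebibliography}{99}

\bibitem[Ahle and Knudsen(2019)]{Ahle2019}
T.~D. Ahle and J.~B.~T. Knudsen. Almost optimal tensor sketch. arXiv:1909.01821, 2019.

\bibitem[Ahle et~al.(2020)]{Ahle2020}
T.~D. Ahle, M.~Kapralov, J.~B.~T. Knudsen, R.~Pagh, A.~Velingker, D.~P. Woodruff, and
A.~Zandieh. Oblivious sketching of high-degree polynomial kernels. In \emph{SODA}, 2020.

\bibitem[Beretta and Musco(2026)]{Beretta2026}
L.~Beretta and C.~Musco. A tight analysis of Khatri-Rao oblivious subspace embeddings.
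arXiv:2608.28094, 2026.

\bibitem[Chatterjee(2007)]{Chatterjee2007}
S.~Chatterjee. Stein's method for concentration inequalities.
\emph{Probab. Theory Related Fields}, 138, 2007.

\bibitem[Chen et~al.(2021)]{Chen2021}
L.~H.~Y. Chen, M.~Rai\v{c}, and L.~V. Th\`anh. On the error bound in the normal
approximation for Jack measures. \emph{Bernoulli}, 27, 2021. arXiv:1902.03476.

\bibitem[Dai et~al.(2026)]{Dai2026}
G.~Dai, Y.~He, K.~Wang, and Y.~Zhu. Concentration of bounded sparse chaoses and sparse
Khatri--Rao embeddings. arXiv:2609.28875, 2026.

\bibitem[Eaton(1970)]{Eaton1970}
M.~L. Eaton. A note on symmetric Bernoulli random variables.
\emph{Ann. Math. Statist.}, 41, 1970.

\bibitem[Haagerup(1981)]{Haagerup1981}
U.~Haagerup. The best constants in the Khintchine inequality. \emph{Studia Math.}, 70, 1981.

\bibitem[Johnson et~al.(1985)]{Johnson1985}
W.~B. Johnson, G.~Schechtman, and J.~Zinn. Best constants in moment inequalities for
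linear combinations of independent and exchangeable random variables.
\emph{Ann. Probab.}, 13, 1985.

\bibitem[Kane and Nelson(2014)]{Kane2014}
D.~M. Kane and J.~Nelson. Sparser Johnson-Lindenstrauss transforms. \emph{J. ACM}, 61, 2014.

\bibitem[Kar and Karnick(2012)]{Kar2012}
P.~Kar and H.~Karnick. Random feature maps for dot product kernels. In \emph{AISTATS}, 2012.

\bibitem[Lata{\l}a(1997)]{Latala1997}
R.~Lata{\l}a. Estimation of moments of sums of independent real random variables.
\emph{Ann. Probab.}, 25, 1997.

\bibitem[Sharma et~al.(2026)]{Sharma2026}
A.~Sharma, M.~A. Khan, R.~Pratap, and K.~Kang. Improving TensorSketch using complex random
variables. arXiv:2608.10523, 2026.

\bibitem[Wacker et~al.(2023)]{Wacker2023}
J.~Wacker, R.~Ohana, and M.~Filippone. Complex-to-real sketches for tensor products with
applications to the polynomial kernel. In \emph{AISTATS}, 2023. arXiv:2202.02031.

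\bibitem[Whittle(1960)]{Whittle1960}
P.~Whittle. Bounds for the moments of linear and quadratic forms in independent variables.
\emph{Theory Probab. Appl.}, 5, 1960.

\end{thebibliography}

\appendix

\section*{STRUCTURE OF THE APPENDIX}

\begin{itemize}
\item Appendix~\ref{app:A} is the entire proof of the main theorem, Thm.~\ref{thm:main}.
\item Appendix~\ref{app:B} proves the general form and the matrix product bound.
\end{itemize}

\section{NORM PRESERVATION}
\label{app:A}

\subsection{Proof of Lemma~\ref{lem:row}}
\label{app:row}

Write $X=(\otimes_{i=1}^p\mat{w}_i)^\top\mat{x}$.

\paragraph{Gaussian weights}
We use induction on $p$. For $p=0$, $X$ is the scalar $\mat{x}$ and the claim is trivial.
For $p\geq1$, let $\mat{x}_j$ be the slice of $\mat{x}$ with last index $j$, and let
$v_j=(\otimes_{i<p}\mat{w}_i)^\top\mat{x}_j$. Given $\mat{v}$, the variable
$X=\mat{w}_p^\top\mat{v}$ is distributed as $\|\mat{v}\|_2$ times a standard (real or
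complex) Gaussian. Minkowski's inequality and the induction hypothesis give
\[
\big\||X|^2\big\|_{L^k}
=m_k^{1/k}\,\Big\|\sum_j|v_j|^2\Big\|_{L^k}
\leq m_k^{1/k}\sum_j m_k^{(p-1)/k}\|\mat{x}_j\|_2^2
=m_k^{p/k}\|\mat{x}\|_2^2 .
\]

\paragraph{Rademacher weights}
A complex Rademacher variable can be written as $(1-\iu)(\sigma+\iu\sigma')/2$ with
independent signs $\sigma,\sigma'$. So in both cases $X$ is a function of independent
signs, affine in each of them, and replacing every sign by an independent
$\mathcal{N}(0,1)$ variable produces Gaussian weights.

We replace the signs one at a time. Given all other variables, $X=z+a\sigma$ with fixed
$z,a\in\mathbb{C}$. In the polynomial
\[
|z+au|^{2k}=\left(|z|^2+2\,{\rm Re}(\bar za)\,u+|a|^2u^2\right)^k,\qquad u\in\mathbb{R},
\]
the even powers of $u$ have nonnegative coefficients, since they use the middle term an
even number of times. The odd moments of $\sigma$ and $g$ vanish, and
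$\E\sigma^{2j}=1\leq\E g^{2j}$. Thus no replacement decreases $\E|X|^{2k}$, and the
Gaussian bound applies. \qed

\subsection{Proof of Lemma~\ref{lem:loo}}
\label{app:loo}

Let $T=Z_1+\dots+Z_D$, $T'=T-Z_1$ and $\phi(u)=u|u|^{t-2}$, so that
$\phi'(u)=(t-1)|u|^{t-2}$. Since $Z_1$ has mean zero and is independent of $T'$, we have
$\E[Z_1\phi(T')]=0$. By exchangeability and the mean value theorem,
\[
N^t=\E[T\phi(T)]
=D\,\E\left[Z_1\big(\phi(T'+Z_1)-\phi(T')\big)\right]
\leq tD\,\E\left[Z_1^2\,(|T'|+|Z_1|)^{t-2}\right].
\]
As $T'=\E[T\mid Z_2,\dots,Z_D]$, Jensen's inequality gives $\|T'\|_{L^t}\leq N$. Hence,
for each fixed $z\geq0$,
\[
\E(|T'|+z)^{t-2}\leq\big\||T'|+z\big\|_{L^t}^{t-2}\leq(N+z)^{t-2}.
\]
Apply this conditionally on $Z_1$, with $z=|Z_1|$, and divide by $N^{t-2}$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}

\paragraph{Moment bound}
Let $\|\mat{x}\|_2=1$, take $T$ and $Z_\ell$ from Eq.~\ref{eqn:T}, and put $N=\|T\|_{L^t}$.
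Eq.~\ref{eqn:moment} says that $N\leq\max\{2\sqrt{\kappa^ptD},\,6b_t^p\}$, so we may
assume $N>6b_t^p$. Since $|y-1|^k\leq1+y^k$ for $y\geq0$, Lem.~\ref{lem:row} gives
$\E|Z_1|^k\leq2m_k^p$. By Lem.~\ref{lem:loo} and the binomial theorem,
\[
N^2\leq2tD\sum_{j=0}^{t-2}a_j,\qquad a_j:=\binom{t-2}{j}\frac{m_{j+2}^p}{N^j}.
\]
For $1\leq j\leq t-2$, Eq.~\ref{eqn:b} gives $b_{j+2}/b_t\leq(j+2)/t\leq1$, and so
\[
\frac{a_j}{a_{j-1}}
=\frac{t-1-j}{j}\cdot\frac{b_{j+2}^p}{N}
\leq\frac{t}{6j}\left(\frac{j+2}{t}\right)^p
\leq\frac{j+2}{6j}\leq\frac12 .
\]
Therefore $\sum_ja_j\leq2a_0=2\kappa^p$ and $N^2\leq4\kappa^ptD$, as required.

\paragraph{Tail bound}
Take $t=\lfloor\log(1/\delta)\rfloor\geq2$. Since $b_t\leq(\kappa-1)t$,
Eqs.~\ref{eqn:moment} and~\ref{eqn:D} give $\|T/D\|_{L^t}\leq2\epsilon/9$. By Markov's
inequality and $e^{3/2}<9/2$,
\[
\Pr\{|T/D|>\epsilon\}\leq(2/9)^t\leq e^{-3t/2}\leq e^{-(t+1)}\leq\delta .
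\]
This is Eq.~\ref{eqn:goal}. \qed

\section{EXTENSIONS}
\label{app:B}

\subsection{Proof of Theorem~\ref{thm:general}}
\label{app:general}

Let $\|\mat{x}\|_2=1$ and note that $\tau>2$. It suffices to find $t\in[\tau,3\tau/2]$ and
$0<b\leq K\tau$ such that
\begin{equation}
\label{eqn:enough}
N:=\|T\|_{L^t}\leq\max\left\{2\sqrt{\kappa^ptD},\;6b^p\right\}.
\end{equation}
Indeed, the condition on $D$ then gives
\[
\|T/D\|_{L^\tau}\leq\max\left\{\sqrt{6\kappa^p\tau/D},\;6(K\tau)^p/D\right\}
\leq\epsilon e^{-p\gamma},
\]
and Markov's inequality bounds the failure probability by $e^{-p\gamma\tau}=\delta$.

\paragraph{Rounding up to an integer}
Let $t=\lceil\tau\rceil\leq\tau+1\leq3\tau/2$. By Eq.~\ref{eqn:moment},
Eq.~\ref{eqn:enough} holds with $b=b_t$. In the complex case, $b_t=t\leq3\tau/2$. In the
real case, $b_t\leq2\tau+1\leq7\tau/3$ if $\tau\geq3$, and $b_t=5\leq2\tau$ if
$5/2\leq\tau<3$.

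\paragraph{The real case with $2<\tau<5/2$}
Here we take $t=5/2$ and $b=128/(9\pi)<14/3<K\tau$, so that
$m_{5/2}:=\E|g|^5=8\sqrt{2/\pi}=3\sqrt b$.

We first check that Lem.~\ref{lem:row} holds for real weights and $k=5/2$. The Gaussian
step is unchanged. For the replacement step, fix $z,a\in\mathbb{R}$ and let
$h(u)=(|z+au|^5+|z-au|^5)/2$. The function $h''(u)=10a^2(|z+au|^3+|z-au|^3)$ is even and
convex, hence nondecreasing on $[0,\infty)$. Its average over $[0,u]$, which equals
$h'(u)/u$, is then nondecreasing too. This means that $r\mapsto h(\sqrt r)$ is convex, and
Jensen's inequality gives
\[
\E|z+a\sigma|^5=h(1)\leq\E\,h\big(\sqrt{g^2}\big)=\E|z+ag|^5 .
\]

As before, it follows that $\E|Z_1|^{5/2}\leq2\cdot3^pb^{p/2}$ and
$\E Z_1^2\leq2\cdot3^p$. If $N>b^p$, then Lem.~\ref{lem:loo} and
$\sqrt{1+y}\leq1+\sqrt y$ give
\[
N^2\leq tD\left(\E Z_1^2+N^{-1/2}\,\E|Z_1|^{5/2}\right)\leq4\cdot3^p\,tD .
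\]
This proves Eq.~\ref{eqn:enough}. \qed

\subsection{Proof of Corollary~\ref{cor:amp}}
\label{app:amp}

Let $t=\lfloor\log(1/\delta)\rfloor$ and $\eta=2\epsilon/9$, and consider the symmetric
bilinear form
$\Delta(\mat{x},\mat{y})=(\mat{S}_{\rm CtR}\mat{x})^\top(\mat{S}_{\rm CtR}\mat{y})-\mat{x}^\top\mat{y}$.
Appendix~\ref{app:main} shows that $\|\Delta(\mat{x},\mat{x})\|_{L^t}\leq\eta\|\mat{x}\|_2^2$.
For unit vectors $\mat{x},\mat{y}$, polarization gives
\[
\|\Delta(\mat{x},\mat{y})\|_{L^t}
\leq\frac{\eta}{4}\left(\|\mat{x}+\mat{y}\|_2^2+\|\mat{x}-\mat{y}\|_2^2\right)=\eta .
\]
Let $\mat{x}_i$ and $\mat{y}_j$ be the columns of $\mat{X}$ and $\mat{Y}$. The Frobenius
error is $F=(\sum_{i,j}\Delta(\mat{x}_i,\mat{y}_j)^2)^{1/2}$. By Minkowski's inequality in
$L^{t/2}$ and homogeneity,
\[
\|F\|_{L^t}^2\leq\sum_{i,j}\|\Delta(\mat{x}_i,\mat{y}_j)\|_{L^t}^2
\leq\eta^2\|\mat{X}\|_F^2\|\mat{Y}\|_F^2 .
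\]
Markov's inequality now bounds the failure probability by $(2/9)^t\leq\delta$. \qed

\end{document}
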